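# Negative Weights in Locally Linear Quantile Regression: Consistency, Design Adaptivity and Optimal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what a kernel with negative values can do for locally linear quantile regression. The estimator is a global minimiser at an interior point, and kernels are symmetric with exponentially bounded tails. Consistency holds in all regular models exactly when the kernel has a non-negative integral against every ramp function that vanishes at the origin. No higher-order kernel passes this test.

In smooth models with one covariate, some kernels that pass it remove the design density from the asymptotic bias of both the level and the derivative to any prescribed finite order. None does so to all orders. The infimum of the variance at each order is found in closed form and grows quadratically.

With $d\ge2$ covariates, the Epanechnikov kernel is not optimal among consistent kernels with isotropic second moments. The kernel that minimises pointwise asymptotic mean squared error has compact support and changes sign infinitely often. Its error relative to that of the Epanechnikov kernel is asymptotic to $\pi^4e^4/(9d^2)$ as $d\to\infty$.

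JEL Classification: C13, C14, C21

KEYWORDS: Quantile regression, signed kernels, design adaptivity, Gauss–Lobatto quadrature, obstacle problem

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Fix $\alpha\in(0,1)$, write $q(x)$ for the conditional $\alpha$-quantile of $Y$ at $x$, and write $g$ for the density of $X$. Locally linear quantile regression estimates $q(x)$ and its gradient by minimising a kernel-weighted check loss. This paper asks which kernels with negative values can be used in that procedure, and what is gained by using them.

The question comes from two features of Goh [2012]. First, that paper seeks estimators whose bias expansions contain no trace of $g$. It observes that the locally linear fit with a density kernel fails this requirement at order $h^4$ for the level and at order $h^2$ for the derivative, where $h$ is the bandwidth. Second, the multi-stage estimator proposed there contains a locally linear quantile regression with a higher-order kernel, which is analysed as a convex problem.

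Negative weights destroy convexity, and it is shown below that higher-order kernels can make the fit inconsistent. Other signed kernels are safe, however, and they remove $g$ from the bias to any finite order without estimating it.

The established theory of locally polynomial quantile regression uses non-negative kernels [Chaudhuri, 1991; Fan et al., 1994; Yu and Jones, 1998; Guerre and Sabbah, 2012]. In that class the leading bias of the locally linear level is free of $g$, as Fan [1992] showed for means. The spherical Epanechnikov kernel is optimal in the same class in every dimension [Fan et al., 1997]. Abadie et al. [2002] met non-convexity from negative weights in another quantile problem, and avoided it by passing to non-negative weights. The exact set of usable signed kernels appears not to have been determined, nor its best members.

Several earlier ideas enter the answer.

- The consistency condition is Jensen's inequality for signed measures, imposed on each one-dimensional projection. See the account of Steffensen–Popoviciu measures in Niculescu and Persson [2006].
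- Choi and Hall [1998] exploited the fact that a local least-squares line meets the regression curve near $x\pm h\sqrt{\mu_2}$, where $\mu_2$ is the second moment of the kernel. The same two points appear here.
- Legendre kernels and projection arguments were used for other optimality problems by Gasser et al. [1985] and Berlinet [1993].
- An infinitely oscillating kernel is known to solve a different, univariate minimax problem [Zhao, 1997]. The oscillation found here for $d=3$ is that of a state-constrained control problem of Robbins [1980].

Section 2 defines the estimator, and Section 3 states the results. Section 4 evaluates some of the formulas, and Section 5 concludes. Regularity conditions and proofs are in the appendix.

## 2 The estimator

A *kernel* is an even function $k:\mathbb R^d\to\mathbb R$ with $\int k=1$ and $|k(u)|\le Ce^{-|u|/C}$ for some $C$. With $\rho_\alpha(y)=y(\alpha-1\{y<0\})$, let $(\hat q_n,\hat q_{n1})$ be a global minimiser over $(a,\beta)\in\mathbb R\times\mathbb R^d$ of

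$$\sum_{i=1}^n\rho_\alpha\big(Y_i-a-\beta^\top(X_i-x)\big)\,k\big(h^{-1}(X_i-x)\big),\tag{1}$$

when one exists. Let $(q_h,q_{h1})$ minimise the expectation of (1), after subtraction of its value at $(0,0)$. As in Guerre and Sabbah [2012], *bias* means the difference between $(q_h,q_{h1})$ and $(q(x),\nabla q(x))$.

For a unit vector $v$, define the *ramp transform*

$$G_v(t)\equiv\int(v^\top u-|t|)_+\,k(u)\,du,\qquad t\in\mathbb R.\tag{2}$$

Call $k$ *ramp-positive* if $G_v\ge0$ for every $v$. Every non-negative kernel is ramp-positive.

The relevance of (2) comes from the identity

$$\int\rho_\alpha(y-b^\top u)\,k(u)\,du=\rho_\alpha(y)+|b|\,G_v(y/|b|),\qquad b=|b|v\ne0,\tag{3}$$

which follows from $\rho_\alpha(y)=|y|/2+(\alpha-\frac12)y$ and the symmetry of $k$. Thus $G_v$ measures the cost of tilting the fitted plane. Where it is negative, tilting is rewarded.

If $p_v$ is the marginal of $k$ in direction $v$, then $G_v''=p_v-\delta_0$. Consequently

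$$G_v'(0+)=-\tfrac12,\qquad \int(v^\top u)^2k(u)\,du=2\int G_v(t)\,dt.\tag{4}$$

A ramp-positive kernel therefore has $G_v(0)>0$ and a positive definite matrix of second moments. In particular, no higher-order kernel is ramp-positive.

## 3 Main results

Throughout, $h\log n\to0$ and $nh^d\to\infty$. A model is *regular* if its densities are bounded, suitably continuous and positive at the point of interest. It is *smooth* if the design density and the conditional distribution function are also infinitely differentiable there. Appendix A gives the precise conditions.

The first result concerns the kernel implemented by Goh [2012]. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set

$$\alpha_1\equiv\Phi(1)\approx.8413,\qquad \alpha_2\equiv\Phi(1)+\tfrac12\phi(1)\approx.9623.$$

**Proposition 1.** *Let $d=1$ and $k(u)=\frac12(3-u^2)\phi(u)$. Consider a regular model in which $Y$ given $X=x$ is standard normal.*

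1. *If $\frac12\le\alpha\le\alpha_1$, then $\hat q_n\to_p q(x)$.*
2. *If $\alpha_1<\alpha<\alpha_2$, then $\hat q_n\to_p\{(\alpha_2-\alpha_1)/(\alpha_2-\alpha)\}^{1/2}$.*
3. *If $\alpha>\alpha_2$, then (1) is unbounded below with probability tending to one.*

Lower quantiles follow by symmetry. For the general result, write $z=(1,u^\top)^\top$ and $S=\int zz^\top k\,du$. Let $f_0$ be the conditional density of $Y$ at $q(x)$ given $X=x$, and put $\sigma^2=\alpha(1-\alpha)/\{g(x)f_0^2\}$.

**Theorem 1.** *Fix $d\ge1$, $\alpha\in(0,1)$ and a kernel $k$.*

1. *Suppose $k$ is ramp-positive and the model is regular. Then $(q_h,q_{h1})$ exists and is unique for small $h$, and $q_h\to q(x)$. With probability tending to one (1) has a minimiser, and any measurable choice satisfies*
$$\sqrt{nh^d}\begin{bmatrix}\hat q_n-q_h\\ h(\hat q_{n1}-q_{h1})\end{bmatrix}\xrightarrow{d}N\Big(0,\ \sigma^2S^{-1}\int zz^\top k^2\,du\ S^{-1}\Big).\tag{5}$$
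*If the model is smooth, then*
$$q_h-q(x)=\tfrac12h^2\int u^\top\nabla^2q(x)\,u\ k(u)\,du+o(h^2).\tag{6}$$

2. *Suppose $k$ is not ramp-positive. Then there are $\epsilon>0$ and a smooth model, with $X$ uniform on a ball and independent of $Y$, such that*
$$\limsup_{n\to\infty}P\big[\text{(1) has a minimiser with }|a-q(x)|<\epsilon\big]\le\tfrac12 .$$

**Remark 1.** The preliminary estimator of Goh [2012] divides the responses by a density estimate and trims them. Suppose the density estimate is uniformly consistent near $x$. Then Proposition 1 and part 2 of Theorem 1 apply to $g(x)$ times that estimator (Appendix B.5). The consistency asserted in Proposition 1 of that paper therefore fails in general for higher-order kernels.

Now let $d=1$, $\mu_j=\int u^jk$ and $\ell=h\sqrt{\mu_2}$. A line fitted at only the two points $x\pm\ell$ passes through the quantile curve at both, whatever weights those points receive. The next theorem shows that imitating this two-point fit is the only way for a ramp-positive kernel to remove the design.

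**Theorem 2.** *Let $d=1$, let $k$ be ramp-positive and let $J\ge1$. The following are equivalent.*

- *(a) In any two smooth models that differ only in $g$, the values of $q_h$ differ by $o(h^{2J})$.*
- *(b) In any two such models, the values of $q_{h1}$ differ by $o(h^{2J-2})$.*
- *(c) The moments satisfy*
$$\mu_{2j}=\mu_2^{\,j},\qquad j=1,\dots,J.\tag{7}$$

*When they hold, in every smooth model*

$$q_h=\frac{q(x+\ell)+q(x-\ell)}2+O(h^{2J+2}),\qquad q_{h1}=\frac{q(x+\ell)-q(x-\ell)}{2\ell}+O(h^{2J}).\tag{8}$$

A non-negative kernel has $\mu_4>\mu_2^2$, so it satisfies (7) only for $J=1$. This is the limitation noted by Goh [2012]. The main terms in (8) are free of the error distribution as well as the design.

Kernels should be compared at a common $\ell$, since they then share those main terms. For general $d$, suppose $\int uu^\top k=\mu_2I$ and again put $\ell=h\sqrt{\mu_2}$. By (5), the level has asymptotic variance $\sigma^2V_0/(n\ell^d)$. For $d=1$ the derivative has asymptotic variance $\sigma^2V_1/(n\ell^3)$. Here

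$$V_0(k)\equiv\mu_2^{d/2}\int k^2,\qquad V_1(k)\equiv\mu_2^{-1/2}\int u^2k^2,\tag{9}$$

and both are invariant under dilation of $k$.

For $m\ge3$, let $P_m$ be the Legendre polynomial of degree $m$, and let $\xi_m$ be the largest zero of $P_m'$. Define

$$L_m(u)\equiv\frac{(1-u^2)P_m'(u)}{u^2-\xi_m^2},\qquad v_m\equiv\tfrac14m(m+1)\,\xi_mP_m(\xi_m)^2.\tag{10}$$

**Theorem 3.** *Let $d=1$, and let $\mathcal K_J$ be the set of ramp-positive kernels satisfying (7).*

1. *For $J\ge1$, $\min_{\mathcal K_J}V_0=v_{2J+1}$. The minimiser is $k_J\propto L_{2J+1}1_{[-1,1]}$, and it is unique up to dilation.*
2. *For $J\ge2$, $\inf_{\mathcal K_J}V_1=v_{2J}$, and the infimum is not attained.*
3. *As $J\to\infty$, both values are asymptotic to $cJ^2$, where $c\approx.1622$ is the square of the minimum of the Bessel function of order zero. Hence no ramp-positive kernel is design adaptive to all orders.*

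The kernel $k_1$ is the Epanechnikov kernel. With one covariate, negative weights can therefore buy design adaptivity, but they cannot lower $V_0$. With several covariates they can.

If $\operatorname{tr}\nabla^2q(x)\ne0$, then (5) and (6) show that the asymptotic mean squared error of $\hat q_n$ at the best bandwidth is proportional to $V_0^{4/(d+4)}$. Let $V_d^*$ be the infimum of $V_0$ over ramp-positive kernels with $\int uu^\top k$ proportional to $I$. Let $\omega_d$ be the volume of the unit ball. The Epanechnikov kernel, proportional to $(1-|u|^2)_+$, has

$$V_d^E=\frac{2(d+2)}{\omega_d(d+4)^{1+d/2}}.$$

**Theorem 4.**

1. *For every $d$, $V_d^*$ is attained by a kernel $k^*$ that is unique up to dilation. It is radial, continuous and compactly supported.*
2. *Let $d\ge2$, and let $R$ be the radius of the support of $k^*$. Then $k^*$ takes both signs in every annulus $r<|u|<R$. In particular $V_d^*<V_d^E$.*
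3. *For every $d$,*
$$\frac2{(d+2)(d+4)}\le\frac{12^{d/2}\,V_d^*}{\omega_d}\le9.\tag{11}$$
*Consequently $(V_d^*/V_d^E)^{4/(d+4)}\sim\pi^4e^4/(9d^2)$ as $d\to\infty$.*

**Remark 2.** Theorem 4 uses the classical criterion for kernel choice, with the model and $d$ fixed as $n\to\infty$. It is not a minimax statement, so it does not conflict with the linear minimax property of the Epanechnikov kernel in Fan et al. [1997]. Theorems 3 and 4 compare locally linear fits only. Polynomials of higher degree give different estimators with different bias orders.

## 4 Numerical illustrations

All numbers in this section come from the closed forms; none is simulated. Table 1 evaluates Proposition 1. The median is unaffected, but the error grows quickly in the tail.

*Table 1: Probability limit of $\hat q_n$, kernel $\frac12(3-u^2)\phi(u)$, standard normal responses*

| $\alpha$ | .75 | .85 | .90 | .95 | .975 |
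|---|---|---|---|---|---|
| True quantile | .674 | 1.036 | 1.282 | 1.645 | 1.960 |
| Limit | .674 | 1.038 | 1.393 | 3.132 | no minimiser |

Table 2 evaluates Theorem 3. The first new kernel is

$$k_2(u)\propto(1-u^2)_+\Big(u^2-\frac{7-2\sqrt7}{21}\Big),$$

which is negative at the centre of the window.

*Table 2: Infimum of the variance constants over $\mathcal K_J$*

| $J$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Level, $v_{2J+1}$ | .268 | 1.011 | 2.069 | 3.449 |
| Derivative, $v_{2J}$ | – | .601 | 1.500 | 2.718 |

The entry $v_4=\frac{15}7(\frac37)^{3/2}$ equals the constant of the classical derivative kernel $\frac{15}4u(1-u^2)_+$ of Gasser et al. [1985], at the same leading bias. A locally linear slope can thus come arbitrarily close to that benchmark with a design-free leading bias.

For $d=3$, Appendix D.5 constructs $k^*$ explicitly. The function $rk^*(r)$ is a cubic spline with infinitely many knots, whose spacings shrink by a constant factor $\lambda\approx.3195$. Here $V_3^*/V_3^E\approx.986$, so the gain in three dimensions is small.

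## 5 Conclusion

Ramp-positivity is the exact condition for locally linear quantile regression to be consistent in all regular models. It excludes higher-order kernels, but it leaves room for design adaptivity of every finite order, at the variance given by Theorem 3. It also shows that the optimality of the Epanechnikov kernel is special to one covariate. Efficient global minimisation of (1), and the corresponding theory at boundary points, are not treated here.

# Appendix

## A Regularity conditions

**Assumption 1 (Regular model).** The density $g$ is bounded, and is continuous and positive at $x$. The conditional distribution function $F(y\mid x')$ has a bounded, jointly continuous density $f(y\mid x')$, and $f_0=f(q(x)\mid x)>0$.

**Assumption 2 (Smooth model).** Assumption 1 holds, $g$ is $C^\infty$ near $x$, and $F$ is $C^\infty$ near $(q(x),x)$.

Under Assumption 2, $q$ is $C^\infty$ near $x$ by the implicit function theorem. Kernels that agree almost everywhere are identified.

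## B Proofs of Proposition 1 and Theorem 1

### B.1 Preliminaries

Put $N=nh^d$, $U_i=(X_i-x)/h$, $k_i=k(U_i)$ and $z_i=(1,U_i^\top)^\top$. Write $\theta=(a,b)$ with $b=h\beta$, and $\rho=\rho_\alpha$. Define

$$M_n(\theta)=\frac1N\sum_ik_i\{\rho(Y_i-\theta^\top z_i)-\rho(Y_i)\},\qquad M_{n\infty}(\theta)=\frac1N\sum_ik_i\,\rho(-\theta^\top z_i),$$

and $M_h=EM_n$. For a distribution $F$ on $\mathbb R$, define

$$M_F(\theta)=\iint\{\rho(y-\theta^\top z)-\rho(y)\}\,k(u)\,du\,dF(y),\qquad M_\infty(\theta)=\int\rho(-\theta^\top z)\,k(u)\,du.$$

By (3), for $b=|b|v\neq0$,

$$M_F(a,b)=M_F(a,0)+|b|\int G_v\Big(\frac{y-a}{|b|}\Big)dF(y),\qquad M_\infty(a,b)=\rho(-a)+|b|\,G_v\Big(\frac a{|b|}\Big).\tag{12}$$

Let $\|M\|_*=\sup_\theta|M(\theta)|/(1+|\theta|)$.

**Lemma 1.** *For any $F$, $M_F(\theta)-M_\infty(\theta)=o(|\theta|)$ as $|\theta|\to\infty$. If $F_j\to F$ weakly, then $\|M_{F_j}-M_F\|_*\to0$. In a regular model with $F=F(\cdot\mid x)$,*
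$$\|M_h-g(x)M_F\|_*\to0,\qquad\|M_n-g(x)M_F\|_*\to_p0.$$

*Proof.* The function $y\mapsto\rho(y-t)-\rho(y)$ is continuous and bounded by $|t|$. Pointwise convergence in $\theta$ follows from dominated convergence and $\operatorname{Var}M_n(\theta)=O(1/N)$. The Lipschitz constants are bounded, in probability for $M_n$, so convergence is uniform on compact sets. In the same way $M_{n\infty}\to_pg(x)M_\infty$ uniformly on the unit sphere.

Since $|\rho(y-t)-\rho(y)-\rho(-t)|\le\min(|y|,|t|)$, for any $A>0$,

$$|M_n(\theta)-M_{n\infty}(\theta)|\le\frac AN\sum_i|k_i|+\frac{|\theta|}N\sum_i|k_i||z_i|1\{|Y_i|>A\}.$$

The limiting expectation of the coefficient of $|\theta|$ tends to zero as $A\to\infty$. This controls large $|\theta|$. The same bound applies to $M_h$, to $M_F$ and, by tightness, uniformly to the $M_{F_j}$. ∎

Two consequences will be used.

- If $M_\infty$ is negative somewhere, every function close enough to $M_F$ in $\|\cdot\|_*$ is unbounded below.
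- If $M_\infty>0$ off the origin, then $\arg\min M_F$ is non-empty and compact. Every continuous function close enough to $M_F$ has minimisers, and all of them lie in a prescribed neighbourhood of that set.

### B.2 Proof of Proposition 1

Here $k=\phi-\phi''/2$. Put $H(y)=\phi(y)/2+y\{\Phi(y)-\alpha\}$, $s=(1+b^2)^{1/2}$ and $y=a/s$. Gaussian convolution gives

$$M_\infty(a,b)=|b|H(a/|b|),\qquad M_\Phi(a,b)+\text{constant}=Q(s,y)\equiv sH(y)+\frac{\phi(y)}{2s}.$$

On $y>0$, the function $\Phi(y)+\phi(y)/(2y)$ has minimum $\alpha_2$ at $y=1$. Hence $H>0$ everywhere if $\frac12\le\alpha<\alpha_2$, while $H(1)<0$ if $\alpha>\alpha_2$. The latter proves part 3.

Let $\frac12\le\alpha<\alpha_2$, so that $Q$ has a minimiser on $s\ge1$. If it has $s=1$, then $y=y_\alpha\equiv\Phi^{-1}(\alpha)$ and $Q=\phi(y_\alpha)$. If it has $s>1$, the first-order conditions are

$$\alpha-\Phi(y)=\tfrac12y\phi(y)(1-s^{-2}),\qquad y\{\alpha-\Phi(y)\}=\tfrac12\phi(y)(1-s^{-2}).$$

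They force $y=1$ and $s^{-2}=(\alpha_2-\alpha)/(\alpha_2-\alpha_1)$. This is possible only if $\alpha>\alpha_1$, which proves part 1.

At the second candidate, $Q^2=\phi(1)^2-2\phi(1)(\alpha-\alpha_1)$. This equals $\phi(y_\alpha)^2$ at $\alpha=\alpha_1$. For $\alpha>\alpha_1$ it is smaller, because

$$\frac d{d\alpha}\phi(y_\alpha)^2=-2y_\alpha\phi(y_\alpha)>-2\phi(1).$$

Every minimiser then has $a=sy=s$, which proves part 2. ∎

### B.3 First part of Theorem 1: Sufficiency

Let $k$ be ramp-positive, so that $G_v(0)>0$. By (12), $M_\infty>0$ off the origin. Also $M_F$ has the unique minimiser $\theta_0=(q(x),0)$, since $M_F(\cdot,0)$ is minimised only at $q(x)$ and $F$ charges every neighbourhood of $q(x)$. All minimisers of $M_n$ and $M_h$ therefore approach $\theta_0$.

As $(\theta,h)\to(\theta_0,0)$,

$$\nabla^2M_h(\theta)=\int zz^\top f(\theta^\top z\mid x+hu)\,g(x+hu)\,k(u)\,du\to g(x)f_0S.\tag{13}$$

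The limit is positive definite by (4). For small $h$, $M_h$ is thus strictly convex on a fixed ball about $\theta_0$, and it has a unique minimiser $\theta_h$.

Define
$$\Psi_n(\theta)=\frac1N\sum_ik_iz_i\big(1\{Y_i\le\theta^\top z_i\}-\alpha\big),$$
so that $E\Psi_n=\nabla M_h$. Almost surely no hyperplane contains more than $d+1$ observations. Directional derivatives of $M_n$ are non-negative at a minimiser $\hat\theta$, and $|k||z|$ is bounded. Hence $\Psi_n(\hat\theta)=O(1/N)$.

The coordinates of $\sqrt N(\Psi_n-\nabla M_h)$ are empirical processes indexed by the coordinates of $h^{-d/2}k\,z\,(1\{y\le\theta^\top z\}-\alpha)$. These classes have the following properties.

- They are VC classes of bounded index.
- Their envelope $h^{-d/2}|k||z|$ has bounded second moment and is uniformly $o(\sqrt n)$.
- Their increments have mean square at most $C|\theta-\theta'|$, and their covariances converge.

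These conditions imply asymptotic equicontinuity on compact sets [van der Vaart, 1998, Theorem 19.28]. With (13), it follows that

$$\{g(x)f_0S+o_p(1)\}\sqrt N(\hat\theta-\theta_h)=-\sqrt N\,\Psi_n(\theta_h)+o_p(1).$$

By Lindeberg's theorem the right side converges to $N(0,\alpha(1-\alpha)g(x)\int zz^\top k^2)$. This proves (5).

In a smooth model, Taylor expansion gives

$$\nabla M_h\big(q(x),h\nabla q(x)\big)=-\tfrac12h^2g(x)f_0\int z\ u^\top\nabla^2q(x)u\ k(u)\,du+o(h^2).$$

Since $S$ is block diagonal, (13) now gives (6). ∎

### B.4 Second part of Theorem 1: Necessity

Take $X$ uniform on a ball centred at $x$, and take $Y$ independent of $X$.

*Case 1: $M_\infty(\theta)\le0$ for some $\theta\ne0$.* Let $Y$ be normal. The mean of $M_{n\infty}(\theta)$ is at most $Ce^{-c/h}=o(N^{-1/2})$. After centring, $\sqrt NM_{n\infty}(\theta)$ has a normal limit with variance $g(x)\int k^2\rho(-\theta^\top z)^2>0$. Thus $\liminf P[M_{n\infty}(\theta)<0]\ge\frac12$. On this event $M_n(t\theta)\to-\infty$ as $t\to\infty$.

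*Case 2: $M_\infty>0$ off the origin.* Then $G_v(0)>0$ for all $v$. The ratio $G_v(t)/t$ therefore attains a negative minimum $-c$ over unit vectors $v$ and $t>0$, say at $(v_*,t_*)$.

Let $F=\alpha\delta_{-1}+(1-\alpha)\delta_1$. Then $M_F(a,0)=0$ for $|a|\le1$, and (12) gives $M_F(0,v_*/t_*)=-c$. If $\alpha\ge\frac12$ and $b\ne0$, then

$$M_F(-1,b)=\alpha|b|G_v(0)+(1-\alpha)|b|G_v(2/|b|)>-2(1-\alpha)c\ge-c.$$

So no minimiser of $M_F$ has intercept $q_0=-1$. If $\alpha<\frac12$, the same argument applies with $q_0=1$.

Now let
$$F_j=w_jN(-1-j^{-1},j^{-4})+(1-w_j)N(1+j^{-1},j^{-4}),$$
with $w_j$ chosen so that $F_j(q_0)=\alpha$. Then $w_j\to\alpha$, so $F_j\to F$ weakly. By Lemma 1, for some fixed large $j$ the intercepts of all minimisers of $M_{F_j}$ are bounded away from $q_0$. When $Y\sim F_j$, the same holds for $M_n$ with probability tending to one. ∎

### B.5 Proof of Remark 1

The preliminary estimator uses responses $Y_i/\hat g_n(X_i)$. Its trimming factors lie in $[0,1]$ and equal one when $\hat g_n(X_i)\ge2n^{-\zeta}$, for a constant $\zeta>0$. With probability tending to one, nothing is trimmed in some fixed ball about $x$. Hence $M_{n\infty}$, which does not involve the responses, changes by $O_p(e^{-c/h})$.

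Compare the criterion with the untrimmed one for responses $Y_i/g(x)$. Terms with $|U_i|>A$ or $|Y_i|>A$ contribute at most $|\theta|$ times a quantity that is small in probability for large $A$. In the other terms the responses differ by $o_p(1)$ uniformly. The two criteria therefore differ by $o_p(1)$ in $\|\cdot\|_*$, and B.2 and B.4 apply. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Write $q,q',q''$ for the values at $x$, and put

$$\Gamma(t;a,\beta)=g(x+t)\{F(a+\beta t\mid x+t)-\alpha\}.$$

The first-order conditions for $M_h$ are $T_h(a,\beta)=0$, where

$$T_h=(T_{h0},T_{h1})=\Big(\int\Gamma(hu)k(u)\,du,\ \ \frac1{h\mu_2}\int u\,\Gamma(hu)k(u)\,du\Big).$$

The region where $|hu|$ exceeds a small constant contributes an exponentially small amount. Taylor expansion in $t$ is therefore valid to any order, uniformly near $(q,q')$. The same is true after differentiation in $(a,\beta)$.

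Let $w$ and $w'$ be the value and derivative at $x$ of $x'\mapsto g(x')f(q(x')\mid x')$. As $(a,\beta,h)\to(q,q',0)$,

$$\partial_aT_{h0}\to w,\qquad h^{-2}\partial_\beta T_{h0}\to\mu_2w',\qquad\partial_aT_{h1}\to w',\qquad\partial_\beta T_{h1}\to w.\tag{14}$$

Let $(a^s,\beta^s)$ be the main terms in (8). They describe the secant through the curve at $x\pm\ell$, so $\Gamma(\pm\ell;a^s,\beta^s)=0$. Hence $T_h(a^s,\beta^s)$ would vanish if $k$ were replaced by the symmetric distribution on $\pm\sqrt{\mu_2}$.

Suppose (7) holds up to index $j-1$, where $j\ge2$, and put $\Delta=\mu_{2j}-\mu_2^j$. Let $\gamma_i$ be the coefficient of $t^i$ in the expansion of $\Gamma(t;q,q')$. Subtracting the two-point expansion gives

$$T_h(a^s,\beta^s)=\Big(\Delta\gamma_{2j}h^{2j}+o(h^{2j}),\ \ \frac{\Delta\gamma_{2j-1}}{\mu_2}h^{2j-2}+o(h^{2j-2})\Big).$$

By (14) and the inverse function theorem, $T_h$ has a zero within $O(h^{2j-2})$ of $(a^s,\beta^s)$. By the local strict convexity in (13), that zero is $(q_h,q_{h1})$. The mean value theorem and (14) give first $q_h-a^s=O(h^{2j})$, and then

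$$\begin{aligned}q_{h1}-\beta^s&=-\frac{\Delta\,\gamma_{2j-1}}{\mu_2w}\,h^{2j-2}+o(h^{2j-2}),\\ q_h-a^s&=-\frac\Delta w\Big(\gamma_{2j}-\frac{w'}w\gamma_{2j-1}\Big)h^{2j}+o(h^{2j}).\end{aligned}\tag{15}$$

If (c) holds, take $j=J+1$. This proves (8), and hence (a) and (b).

If (c) fails, let $j\le J$ be the first index with $\Delta\ne0$, and choose a model with $q''\ne0$. Then

$$F(q+q't\mid x+t)-\alpha=-\tfrac12f_0q''t^2+O(t^3).$$

Adding $\epsilon t^{2j-3}$ to $g(x+t)$ near $t=0$ changes $\gamma_{2j-1}$ but not $w$. Adding $\epsilon t^{2j-2}$ instead changes $\gamma_{2j}$ but none of $w$, $w'$ and $\gamma_{2j-1}$. By (15), both (b) and (a) fail. ∎

### C.2 Proof of Theorem 3

*Preliminaries.* The Lobatto rule has nodes at $\pm1$ and at the zeros of $P_m'$. Its weight at a node $y$ is $2/\{m(m+1)P_m(y)^2\}$, and it integrates polynomials of degree at most $2m-1$ exactly over $[-1,1]$ [Abramowitz and Stegun, 1964, 25.4.32].

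Write $\xi=\xi_m$. The polynomial $L_m$ has degree $m-1$ and vanishes at every node except $\pm\xi$. Let $K$ be the multiple of $L_m$ with $K(\xi)=v_m/\xi$, and put $\tilde K=K1_{[-1,1]}$. For polynomials $Q$ of degree at most $m-1$ with the parity of $K$, the rule gives

$$\int\tilde KQ=Q(\xi),\qquad\text{and in particular}\quad\int\tilde K^2=K(\xi).\tag{16}$$

The other fact needed is

$$\int_t^1K(u)\,du>0\qquad(0\le t<1).\tag{17}$$

To prove it, split $[0,\xi]$ at the zeros of $P_m'$. The integral of $|P_m'|$ over each piece is the sum of the values of $|P_m|$ at its ends. These values increase from left to right, by Sonin's argument:

$$\frac d{du}\Big\{P_m^2+\frac{(1-u^2)P_m'^2}{m(m+1)}\Big\}=\frac{2uP_m'^2}{m(m+1)}\ge0.$$

On $[0,\xi)$, $|K|$ is proportional to $|P_m'|$ times the increasing function $(1-u^2)/(\xi^2-u^2)$. The integrals of $K$ over the pieces therefore alternate in sign and grow in absolute value from left to right. Since $K>0$ on the last piece and on $[\xi,1)$, (17) follows.

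Finally, let $Q$ be an even polynomial with all its zeros in $[-1,1]$, with $Q(1)=0$, and with $Q<0$ on $(1,\infty)$. Then $-Q1_{\{|u|>1\}}$ is convex, so it is a non-negative mixture of the functions $(|u|-t)_+$, $t\ge1$. Every ramp-positive $k$ thus satisfies

$$\int_{-1}^1Qk\ \ge\ \int_{\mathbb R}Qk.\tag{18}$$

*Part 1.* Take $m=2J+1$ and $k_J=\tilde K$. By (16), $k_J$ has mass one and $\mu_{2j}=\xi^{2j}$ for $j\le J$. Integrating (17) shows that it is ramp-positive. Also $V_0(k_J)=\xi K(\xi)=v_m$.

Dilate any $k\in\mathcal K_J$ so that $\mu_2=\xi^2$. Then (18) and (7) give

$$\int kk_J\ge\int kK=K(\xi)=\int k_J^2.$$

Hence $\int k^2\ge\int k_J^2+\int(k-k_J)^2$.

*Part 2.* Take $m=2J$, so that $K$ is odd, and again dilate $k$ so that $\mu_2=\xi^2$. Applying (18) to $Q=uK$ gives $\int uk\tilde K\ge\xi K(\xi)$. By the Cauchy–Schwarz inequality and (16), $V_1(k)\ge v_m$.

Equality requires $k=k^\circ\equiv\xi\tilde K/u$. But zero is a Lobatto node and $k^\circ(0)=\xi K'(0)\ne0$, so the rule gives $\int k^\circ\ne1$. The bound is therefore not attained.

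To approach it, note that $k^\circ$ has moments $\mu_{2j}=\xi^{2j}$ for $1\le j\le J$, by (16). Its ramp transform is positive at zero by (17). For $0<t<1$ it equals

$$\xi\int_t^1\Big(1-\frac tu\Big)K(u)\,du=\xi\int_t^1\frac t{u^2}\int_u^1K(y)\,dy\,du>0.$$

Choose a bounded even $\eta$ supported on $[-1,1]$, with mass one and with vanishing moments of orders $1,\dots,2J$. Put

$$k^\epsilon(u)=k^\circ(u)+\Big(1-\int k^\circ\Big)\epsilon^{-1}\eta(u/\epsilon).$$

The added term changes the ramp transform only on $[-\epsilon,\epsilon]$, and by $O(\epsilon)$. Thus $k^\epsilon\in\mathcal K_J$ for small $\epsilon$. Since $\int u^2(k^\epsilon-k^\circ)^2=O(\epsilon)$, we have $V_1(k^\epsilon)\to v_m$.

*Part 3.* By the Mehler–Heine formula, $P_m(\cos(y/m))$ converges locally uniformly on $\mathbb C$ to the Bessel function of order zero [Szegő, 1975, Theorem 8.1.1]. By Hurwitz's theorem the first positive critical points converge. So $\xi_m\to1$, and $P_m(\xi_m)$ tends to the minimum of that function, approximately $-.40276$. ∎

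## D Proof of Theorem 4

### D.1 Preliminaries

Averaging over rotations preserves ramp-positivity and $\mu_2$. It strictly reduces $\int k^2$ unless $k$ is radial, so only radial kernels need be considered. For them $G_v=G$ does not depend on $v$.

With Fourier transforms taken against $e^{-ist}$, the identity $G''=p_v-\delta_0$ gives $\hat k(y)=1-|y|^2\hat G(|y|)$. Hence $\mu_2=2\int G$ and

$$\int k^2=\mathcal E(G)\equiv(2\pi)^{-d}\int_{\mathbb R^d}\big|1-|y|^2\hat G(|y|)\big|^2dy.$$

Relax the problem to the set $\mathcal G$ of all even, non-negative, integrable $G$ with $\mathcal E(G)<\infty$. The dilation $G\mapsto\lambda G(\cdot/\lambda)$ multiplies $\int G$ by $\lambda^2$ and $\mathcal E$ by $\lambda^{-d}$. Minimising $(2\int G)^{d/2}\mathcal E(G)$ is therefore equivalent, up to dilation, to minimising

$$I(G)=\frac1{2\pi}\int_{\mathbb R}|s|^{d-1}\big|1-s^2\hat G(s)\big|^2ds+2\int G.$$

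Let $G_0$ be the ramp transform of an even probability density $p_0\in C_c^\infty(\mathbb R)$. Put $W=G-G_0$ and $\nu=(d+3)/2$, and let $\Lambda^\nu$ be the Fourier multiplier $|s|^\nu$. Then

$$I(G)=\|\Lambda^\nu W\|_2^2+2\int(1+\varphi)W+\text{constant},\qquad\hat\varphi=-|s|^{d+1}\hat p_0.\tag{19}$$

The function $\varphi$ is continuous and vanishes at infinity.

Along a minimising sequence, $W$ is bounded in $L^1$ and in the Sobolev space $H^\nu$. A subsequence converges weakly in $H^\nu$ and locally uniformly. Weak lower semicontinuity of $\mathcal E$ and Fatou's lemma give a minimiser, which is unique by strict convexity. From now on $G$ denotes this minimiser.

### D.2 First step: Compact support

The argument is an iteration of De Giorgi type. Choose $T$ so large that $G_0=0$ and $|\varphi|\le\frac14$ for $|t|\ge T$. Put $\tau_l=T+1-2^{-l}$.

By rescaling one fixed profile, choose smooth even functions $\chi_l$ with values in $[0,1]$, equal to $0$ for $|t|\le\tau_l$ and to $1$ for $|t|\ge\tau_l+2^{-l-2}$. Set

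$$Z_l=\chi_lW=\chi_lG\ge0,\qquad e_l=\|\Lambda^\nu Z_l\|_2^2+\|Z_l\|_1.$$

Since $W\in H^\nu\cap L^1$, $e_0\to0$ as $T\to\infty$. Below, $C$ and $B\ge2$ are constants independent of $l$ and $T$, which may be enlarged from line to line.

Since $G+\epsilon Z_{l+1}\in\mathcal G$ for $|\epsilon|\le1$, (19) gives

$$\langle\Lambda^\nu W,\Lambda^\nu Z_{l+1}\rangle+\int(1+\varphi)Z_{l+1}=0.\tag{20}$$

Decompose $W=(1-\chi_0)W+\sum_{i<l}(Z_i-Z_{i+1})+Z_l$.

*Terms supported away from $Z_{l+1}$.* Away from the origin, the convolution kernel of $\Lambda^{2\nu}$ is a constant multiple of $|t|^{-1-2\nu}$; the constant is zero for odd $d$. The support of $(1-\chi_0)W$ is at distance at least $\frac14$ from that of $Z_{l+1}$. The support of $Z_i-Z_{i+1}$ is at distance at least $2^{-i-3}$, and its $L^1$ norm is at most $e_i$. Therefore

$$\big|\langle\Lambda^\nu(W-Z_l),\Lambda^\nu Z_{l+1}\rangle\big|\le\Big(\epsilon_T+C\sum_{i<l}B^ie_i\Big)\|Z_{l+1}\|_1.$$

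Here $\epsilon_T\to0$ as $T\to\infty$, as is seen by splitting the integral of $|W|$ at $|t|=T/2$.

*The term $Z_l$.* Write $\chi=\chi_{l+1}$, so that $Z_{l+1}=\chi Z_l$, and put $D=\Lambda^\nu(\chi Z_l)-\chi\Lambda^\nu Z_l$. Young's inequality, together with

$$\big||s|^\nu-|s'|^\nu\big|\le C|s-s'|(1+|s-s'|)^{\nu-1}(1+|s'|)^{\nu-1},$$

gives

$$\|D\|_2\le C\|Z_l\|_{H^{\nu-1}}\int|\widehat{\chi'}(s)|(1+|s|)^{\nu-1}ds\le CB^l\|Z_l\|_{H^{\nu-1}}.$$

Put $\eta=1/(2\nu+1)$. If $e_l\le1$, splitting frequencies at $e_l^{-\eta}$ and using $|\hat Z_l|\le e_l$ gives $\|Z_l\|_{H^{\nu-1}}^2\le Ce_l^{1+2\eta}$. Since $0\le\chi\le1$,

$$\langle\Lambda^\nu Z_l,\Lambda^\nu Z_{l+1}\rangle-\|\Lambda^\nu Z_{l+1}\|_2^2\ \ge\ -\|\Lambda^\nu Z_l\|_2\|D\|_2-\|D\|_2^2\ \ge\ -CB^le_l^{1+\eta}.$$

*Iteration.* Substituting both bounds in (20) yields

$$\|\Lambda^\nu Z_{l+1}\|_2^2+\Big(\tfrac34-\epsilon_T-C\sum_{i<l}B^ie_i\Big)\|Z_{l+1}\|_1\le CB^le_l^{1+\eta}.$$

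Take $T$ so large that $e_0\le1$, $\epsilon_T+2Ce_0\le\frac14$ and $2Ce_0^\eta\le B^{-1/\eta}$. Induction then gives $e_l\le e_0B^{-l/\eta}$ for all $l$. Hence $G=0$ for $|t|\ge T+1$.

The function $1-|y|^2\hat G(|y|)$ is now square integrable on $\mathbb R^d$, and it extends to an entire function of exponential type because $\hat G$ is even. By the Paley–Wiener theorem it is the transform of a compactly supported radial $k^*\in L^2$. This function has mass one and ramp transform $G$.

### D.3 Second step: Continuity and sign changes

Let $\sigma_t(r)$ be the average of $(rv_1-t)_+$ over the unit sphere. A radial $k$ has ramp transform $\int\sigma_t(|u|)k(u)\,du$ at $t\ge0$.

Fix $R'>R$, and work in the radial subspace of $L^2(\{|u|<R'\})$. Let $\mathcal C$ be the cone of $k$ with $\langle k,\sigma_t\rangle\ge0$ for all $t\ge0$. For some $c_1>0$, $k^*$ minimises $\int k^2+2c_1\int r^2k$ over the elements of $\mathcal C$ with mass one.

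Differentiate along $(k^*+\epsilon k)/(1+\epsilon\int k)$, for $k\in\mathcal C$. With $c_0=\langle k^*+c_1r^2,k^*\rangle$ and $\psi=k^*+c_1r^2-c_0$, this gives

$$\langle\psi,k\rangle\ge0\quad(k\in\mathcal C),\qquad\langle\psi,k^*\rangle=0.$$

By the bipolar theorem, $\psi$ is an $L^2$ limit of finite non-negative combinations $\int\sigma_t\,\pi_j(dt)$. For each $t'<R'$ the masses $\pi_j[0,t']$ are bounded, because $\sigma_t\ge\sigma_{t'}$ for $t\le t'$. A vague limit $\pi\ge0$ on $[0,R')$ then satisfies

$$k^*(r)=c_0-c_1r^2+\int\sigma_t(r)\,\pi(dt)\quad(r<R'),\qquad\int G\,d\pi=0.\tag{21}$$

Thus $k^*$ is continuous, and so it is a kernel. This proves part 1.

For part 2, let $d\ge2$ and $\gamma=(d-1)/2$. Direct integration gives $\sigma_t'(r)=c(1-t^2/r^2)_+^\gamma$ with $c>0$.

Suppose the zeros of $G$ in $(0,R)$ do not accumulate at $R$. Let $t_0$ be the largest of them, with $t_0=0$ if there is none. By (21), $\pi$ has no mass in $(t_0,R)$. Define

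$$A(r)=c_0-c_1r^2+\int_{[0,t_0]}\sigma_t(r)\,\pi(dt).$$

Then $A=k^*$ on $(t_0,R]$, while $A=-\int_{[R,R')}\sigma_t\,d\pi$ on $[R,R')$. With $s=r^2$, put

$$\Xi(s)\equiv r^{d-1}A'(r)=-2c_1s^{d/2}+c\int_{[0,t_0]}(s-t^2)^\gamma\,\pi(dt).$$

This function is smooth for $s>t_0^2$, and it is $O((s-R^2)^\gamma)$ as $s\downarrow R^2$. It therefore has a zero of multiplicity at least $j=\lfloor d/2\rfloor\ge1$ at $R^2$. In particular $\pi[0,t_0]>0$, and so $t_0>0$ because $G(0)>0$.

Moreover $\Xi^{(j+1)}<0$ on $(t_0^2,\infty)$:

- For odd $d$, the integral is a polynomial of degree $j$, and $s^{j+1/2}$ has a positive derivative of order $j+1$.
- For even $d$, the first term is a polynomial of degree $j$, and $(s-t^2)^{j-1/2}$ has a negative derivative of order $j+1$.

By Rolle's theorem, $\Xi$ has at most one zero in $(t_0^2,R^2)$. Since $A(R)=0$, $k^*$ has at most one zero in $(t_0,R)$.

On the other hand, $G(t_0)=G'(t_0)=0$. As $\sigma_t(r)$ is homogeneous of degree one in $(t,r)$, $k^*$ is orthogonal to both $\sigma_{t_0}$ and $r\sigma_{t_0}'$. Their ratio,

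$$\frac{\sigma_{t_0}(r)}{r\sigma_{t_0}'(r)}=\int_0^1\Big\{\frac{(r^2-t_0^2/y^2)_+}{r^2-t_0^2}\Big\}^\gamma dy,$$

is strictly increasing for $r>t_0$. Since $k^*$ changes sign at most once on $(t_0,R)$, some linear combination of the two functions has the same sign as $k^*$ almost everywhere there. This contradicts orthogonality.

The zeros of $G$ therefore accumulate at $R$ from below. At each such zero $t$ we have $\int\sigma_tk^*=0$, while $\sigma_t>0$ and $k^*\not\equiv0$ on $(t,R)$. So $k^*$ takes both signs on $(t,R)$. Uniqueness gives $V_d^*<V_d^E$. ∎

### D.4 Third step: The bounds (11)

*Upper bound.* The following result is due to Graham and Vaaler [1981]; see also Carneiro and Vaaler [2010, (1.4)–(1.9)]. For each $\lambda>0$ there is an even integrable $L^\lambda\le e^{-\lambda|t|}$, with Fourier transform supported in $[-2\pi,2\pi]$, such that

$$\int\big(e^{-\lambda|t|}-L^\lambda\big)dt=2/\lambda-\operatorname{csch}(\lambda/2).$$

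The non-negative functions $(e^{-\lambda|t|}-L^\lambda)/(2\lambda)$ have masses tending to $1/24$ as $\lambda\to0$. Their transforms equal $(\lambda^2+s^2)^{-1}$ for $|s|\ge2\pi$, so they are bounded in $L^2$.

A weak limit $G_1\ge0$ has $\int G_1\le1/24$ and $\hat G_1=s^{-2}$ for $|s|\ge2\pi$. For $|s|\le2\pi$ we have $|1-s^2\hat G_1|\le1+\pi^2/6<3$. Thus $G_1\in\mathcal G$ and $\mathcal E(G_1)\le9\omega_d$. Since the relaxed minimum is attained by a kernel, $V_d^*\le9\omega_d12^{-d/2}$.

*Lower bound.* Dilate $k^*$ so that $\mu_2=1/12$, and write $\hat k^*$ as a function of the radius. The ramp transform $G$ is continuous and compactly supported, with $\hat G(s)=\{1-\hat k^*(s)\}/s^2=O(s^{-2})$. Poisson summation gives, for $s>0$,

$$0\le\frac{2\pi}s\sum_{j\in\mathbb Z}G\Big(\frac{2\pi(j+\frac12)}s\Big)=\frac1{24}-\frac{\pi^2}{6s^2}-\frac2{s^2}\sum_{l\ge1}\frac{(-1)^l\,\hat k^*(ls)}{l^2}.$$

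Hence

$$\sum_{l\ge1}\frac{|\hat k^*(ls)|}{l^2}\ge\frac{\pi^2}{12}\Big(1-\frac{s^2}{4\pi^2}\Big)_+ .$$

Take norms in $L^2(\mathbb R^d)$. The left side has norm at most $\frac{\pi^2}6\|\hat k^*\|_2$, and $\int(1-|u|^2)_+^2\,du=8\omega_d/\{(d+2)(d+4)\}$. Plancherel's identity gives the lower bound.

The asymptotic formula follows from (11) and Stirling's formula, by which $\omega_d$ equals $(2\pi e/d)^{d/2}$ up to a polynomial factor in $d$. ∎

### D.5 The optimal kernel for $d=3$

Here $\sigma_t(r)=(r-t)_+^2/(4r)$, and a ramp transform satisfies $G'''(r)=-2\pi rk(r)$. The self-similar tail below is the one arising in the problem of Robbins [1980].

Let $\lambda\in(0,1)$ solve $\lambda+\lambda^{-1}=1+\sqrt6$. Put

$$b_0=\frac3{2+5\lambda^2+2\lambda^4}\approx1.1852,\qquad b_1=-1-(1-\lambda^4)b_0\approx-2.1729,$$

and

$$Q(y)=y^2(1-y)^2(y^2+b_1y+b_0)=y^6+\sum_{i=2}^5a_iy^i.$$

The quadratic factor decreases on $[0,1]$ to $\lambda^4b_0>0$, so $Q\ge0$ there. Substitution gives $Q^{(i)}(1)=\lambda^{6-i}Q^{(i)}(0)$ for $i\le4$, and $Q^{(5)}(0)<0<Q^{(5)}(1)$.

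Let $t_1\approx.8841$ be the positive root of $40t^3-4a_4t+a_3$. Put $t_{j+1}=t_j+\lambda^{j-1}$ and $R=\lim t_j$, and define

$$H(t)=\begin{cases}Q(t-t_1)+(6t_1-a_5)(t-t_1)^5,&0\le t\le t_1,\\ \lambda^{6(j-1)}Q\big((t-t_j)/\lambda^{j-1}\big),&t_j\le t\le t_{j+1},\\0,&t\ge R.\end{cases}$$

Then $H\in C^4$. On $[0,t_1]$ we have $H'''=120t(t^2-c_0)$, where $c_0=3t_1^2-a_4/5\approx1.0385>t_1^2$. Since $H''(t_1)>0$, $H$ is convex on that interval, with a double zero at $t_1$. Thus $H\ge0$ and $H'(0)<0$.

The function $k(r)=-H'''(r)/(120r)$ therefore has positive mass, and its ramp transform is a positive multiple of $H$. The measure $720\,dt-H^{(6)}$ consists of positive atoms at the $t_j$, together with $720\,dt$ on $(R,\infty)$. It is carried by $\{H=0\}$. Three integrations show that $k$ satisfies (21) for all $r$.

Normalise $k$ to have mass one. For any radial ramp-positive kernel $\tilde k$ with the same $\mu_2$, (21) gives $\int k\tilde k\ge\int k^2$. Hence $k=k^*$ up to dilation. Integrating the polynomial pieces gives $V_3^*/V_3^E\approx.986$. ∎
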